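# One Shared Anchor Can Identify Many Misreporting Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Insurers that are paid according to reported diagnoses have a reason to report diagnoses that are not there. Zapzalka et al. (2026) showed that the rate of such upcoding is identifiable without clean data, by combining an agent that only upcodes with one that only downcodes. Their theorem needs a separate downstream variable, or anchor, for each diagnosis. When diagnoses share an anchor, they give only sensitivity bounds. We extend point identification to this case. Let $N$ misreported features affect one anchor, which may be binary, through an unknown regression in which no effect vanishes. For $N\ge3$, all misreporting rates are identified without covariates, for almost every pair of distributions of the true features. For $N=2$, they are never identified in the interior of the model without covariates. With covariates and any fixed dependence among the features, two strata suffice for almost all prevalences. If the audited feature is only known to have some effect, $N+1$ strata suffice. Both numbers are optimal for $N\ge2$. For conditionally independent features, we give an observable rank condition that is sufficient for identification from one stratum, and necessary in the interior.

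## 1. Introduction

Medicare Advantage pays insurers according to the diagnoses they submit. An auditor would like to know what fraction of those diagnoses are false, but does not observe the true ones. A downstream variable such as a prescription can help, because it responds to a disease and not to a code. Zapzalka et al. (2025) used such an *anchor* to identify misreporting rates from a clean reference population. Zapzalka et al. (2026) removed the need for that population through *data-stitching*, which takes true negatives from an agent that never downcodes and true positives from an agent that never upcodes.

However, their identification theorem excludes *cross-feature interference*, in which several misreported features affect the same anchor. This is common, since one drug often treats several conditions. For this case they turn to bounds that depend on a confounding strength chosen by the analyst.

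We show that the rates can often be recovered exactly. Each trial value of the rates implies, for each agent, a regression of the anchor on the true features. The two regressions must agree, and we determine when this singles out the true rates.

We make three contributions. **(1)** For every anchor with nonvanishing effects, we prove that one covariate stratum generically identifies all rates if and only if $N\neq2$ (Theorem 1). The case $N=1$ recovers the earlier identifiability result. **(2)** We find the exact number of strata needed when the dependence among features is fixed and arbitrary (Theorem 2). **(3)** For conditionally independent features, we replace genericity by a criterion on an observed regression (Theorem 3).

### Generalizable Insights about Machine Learning in the Context of Healthcare

An audit does not always need a treatment specific to each diagnosis. A shared treatment can separate the rates through comorbidity, through differences in prevalence across subgroups, or through interactions among diagnoses.

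## 2. Related Work

**Misreporting Detection.** Chang et al. (2024) rank agents by their tendency to misreport. Zapzalka et al. (2025, 2026) identify the rates, and the 2026 paper is the closest to this one. We keep its estimand and its pair of oppositely biased agents, and remove its requirement of unique anchors.

**Misclassified Regressors.** Using several populations to learn error rates goes back to Hui and Walter (1980). Mahajan (2006), Lewbel (2007) and Adams et al. (2019) treat one misclassified binary regressor. Chen and Hu (2006) and Kasahara and Shimotsu (2020) obtain identification from two contaminated populations and a discrete covariate. They allow more general errors than we do, but rely on rank conditions. For example, with $K$ latent states Kasahara and Shimotsu require an outcome with at least $K$ values. Here there are $2^N$ latent states, the outcome may be binary, and Theorems 1 and 3 use no covariate.

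Zhou et al. (2023) study independent underreporting of many features when two domains share a clean distribution. They show that the noise can be inverted and that relative rates are identified, although absolute rates in general are not. Our Lemma 1 uses their algebra of relative rates. Our two agents may have different true distributions.

**Generic Identifiability.** We use "generic" in the sense of Allman et al. (2009). Counting dimensions across experiments follows Sontag (2002), and Lemma 3 is an elementary case of the generic-translate principle of Kleiman (1974). Counting one constraint per stratum would give $2N+1$ strata. The counts $1$, $2$ and $N+1$ come from the structure of the stitching equations.

## 3. Preliminaries

### 3.1. Setup

Let $X^*\in\{0,1\}^N$ be the true features, $X$ their reports, $Y$ an integrable anchor, and $C$ the covariates. A value of $C$ is a *stratum*. We observe the law of $(C,X,Y)$ for two agents $A\in\{\overline a,\underline a\}$. Write

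$$p_c(x)=P_{\overline a}(X^*=x\mid C=c),\qquad q_c(x)=P_{\underline a}(X^*=x\mid C=c).$$

We drop $c$ when the stratum is fixed.

**Definition 1 (Misreporting Rate)** $MR_i=P_{\overline a}(X_i^*=0\mid X_i=1)$.

Vectors are ordered coordinatewise, $\odot$ is the coordinatewise product, $e_j$ is a unit vector, and $t^x=\prod_jt_j^{x_j}$. For a function $f$ on the cube, $\Delta_jf(x)$ is its value with $x_j$ set to $1$ minus its value with $x_j$ set to $0$.

### 3.2. Assumptions

**Assumption 1 (Directional Misreporting)** *Given $(A,X^*,C,Y)$, the reports are independent. Agent $\overline a$ keeps every true $1$, and changes a true $0$ in feature $j$ with probability $\alpha_j\in[0,1)$. Agent $\underline a$ keeps every true $0$, and changes a true $1$ in feature $j$ with probability $\beta_j\in[0,1)$.*

**Assumption 2 (Overlap)** *The two laws of $C$ are mutually absolutely continuous, and $p_c(x),q_c(x)>0$ for all $c,x$.*

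**Assumption 3 (Stable Anchor)** *Both agents have the same regression $f_c(x)=\mathbb E[Y\mid X^*=x,C=c]$.*

These are the conditions of Zapzalka et al. (2026), applied to the vector $X^*$. Assumption 1 describes directional misreporting in a graph where the parents of $X_j$ are $X_j^*$ and $A$. Assumption 3 follows from consistency, no unmeasured confounding of $X^*$ and $Y$, and invariance of the mean potential outcomes. The true features may depend on each other in any way.

A quantity is *identified* if it has the same value in every model that satisfies Assumptions 1–3 and gives the same observed laws. It is identified *from* certain strata if the conditional laws of $(X,Y)$ in those strata already determine it. The further hypotheses in our theorems concern only the true model, and place no restriction on competing models. Since

$$MR_i=\frac{\alpha_i}{1-\alpha_i}\cdot\frac{P_{\overline a}(X_i=0)}{P_{\overline a}(X_i=1)},$$

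identifying $MR_i$ is equivalent to identifying $\alpha_i$. We call $\alpha_j,\beta_j$ the *rates*.

**Definition 2** Feature $i$ is *relevant* in stratum $c$ if $\Delta_if_c(x)\ne0$ for some $x$. The anchor is *responsive* there if $\Delta_jf_c(x)\ne0$ for all $j$ and $x$. A model is *interior* if $Y$ is binary, $0<f_c<1$, and all rates are positive.

Responsive anchors include all strictly monotone ones, and all additive, logistic and probit regressions with nonzero coefficients. Features that do not affect the anchor can be left out of $X^*$.

### 3.3. Prior work: Zapzalka et al. (2026)

With a unique anchor we may take $N=1$. Then $f_c(0)=\mathbb E_{\overline a}[Y\mid X=0,c]$ and $f_c(1)=\mathbb E_{\underline a}[Y\mid X=1,c]$. Theorem 1 of Zapzalka et al. (2026) identifies the misreporting rate when

$$\delta'=\mathbb E_{\overline a}[f_C(1)-f_C(0)\mid X=0]\neq0.$$

They note that stitching on several features at once would leave very few records. There is also an obstacle at the population level. The only reports known to be entirely true are $X=\mathbf 0$ from $\overline a$ and $X=\mathbf 1$ from $\underline a$. These reveal just two of the $2^N$ values of $f_c$.

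## 4. Methods

We use all the cells. Given trial rates, invert each agent's reporting noise. Keep the trial rates if both recovered feature distributions are positive and the two recovered regressions agree on the whole cube. Lemma 1 writes this requirement as $2^N$ polynomial *stitching equations*. In parts (a) and (c) below, only the true rates pass.

**Theorem 1 (Identifiability with a shared anchor)** *Let Assumptions 1–3 hold, and fix one stratum in which the anchor is responsive.*

*(a) If $N=1$, both rates are identified from this stratum.*

*(b) If $N=2$ and the model is interior, none of the four rates is identified from this stratum, whatever $p$ and $q$ are.*

*(c) If $N\ge3$, all $2N$ rates, as well as $p$, $q$ and $f$, are identified from this stratum for every $(p,q)$ outside a set $B_f$ that depends only on $f$. The set $B_f$ is semialgebraic and has codimension at least*

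$$\max\{1,\;3\cdot2^{N-2}-2N\}$$

*in the product of the two probability simplices. In particular, it has measure zero.*

All proofs are in Appendix A. The exceptional set does not depend on the rates, so an agent cannot defeat identification by its choice of how much to misreport.

The covariates need not be discrete. Models with the same observed laws have the same conditional laws in almost every stratum. Thus $MR_i$ is identified whenever (a) or (c) applies on a set of strata of positive probability. For $N=1$, this follows from $\delta'\ne0$. If (a) or (c) applies in almost every stratum, the rates may even depend arbitrarily on $C$: each stratum's misreporting rate is identified, and $MR_i$ is their average given $X_i=1$.

**An example with two features.** Take independent features and a binary anchor with $f(x)=0.3x_1+0.6x_2$. Feature 1 has prevalence $1/2$ and is reported truthfully by both agents. Feature 2 has prevalence $1/4$ under $\overline a$ and $3/4$ under $\underline a$, with $\alpha_2=\beta_2=1/3$. Both agents' reports are then uniform on $\{0,1\}^2$. Their observed regressions are $0.3(x_1+x_2)$ and $0.3(1+x_1+x_2)$. The observed laws are symmetric in the two features, so they cannot distinguish $(MR_1,MR_2)=(0,\tfrac12)$ from $(\tfrac12,0)$.

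### 4.1. Identification Across Strata

Theorem 1 does not give identification for $N=2$, for special dependence structures, or for anchors with some vanishing effects. Variation across strata handles all three.

Take $m$ strata of positive probability. In each, fix $f_c$ and positive functions $p_c^0,q_c^0$ on the cube, and let

$$p_c(x)\propto p_c^0(x)\lambda_c^{-x},\qquad q_c(x)\propto q_c^0(x)\mu_c^{x},\qquad\lambda_c,\mu_c\in(0,\infty)^N.\tag{1}$$

This fixes every log-linear interaction among the features. Constant $p^0_c,q^0_c$ give independence. The *prevalences* are the $2Nm$ numbers $P_a(X_j^*=1\mid C=c)$. The mean map of a minimal exponential family on a finite set is a diffeomorphism onto the interior of the convex hull of its statistic (Brown, 1986). So the parameters in (1) correspond diffeomorphically to prevalences in $(0,1)^{2Nm}$.

**Theorem 2 (Number of strata)** *Let Assumptions 1–3 hold, and fix any $f_c,p_c^0,q_c^0$. Statements (a) and (b) hold for almost all prevalences, simultaneously for all rates.*

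*(a) Two strata in which the anchor is responsive identify all $2N$ rates.*

*(b) Any $N+1$ strata in which feature $i$ is relevant identify $\alpha_i$ and $\beta_i$.*

*For every $N\ge2$, neither number can be reduced, even with independent features.*

In (a), the number of strata does not grow with the number of unknown rates. In (b), nothing is assumed about the effects of the other features.

### 4.2. An Observable Criterion

Suppose now that the true features are linked only through the agent and the covariates. From the downcoder's observed regression $g(x)=\mathbb E_{\underline a}[Y\mid X=x,C=c]$, form $2N$ functions on the cube:

$$U_j(x)=x_j\,\Delta_jg(x),\qquad L_j(x)=(1-x_j)\,\Delta_jg(x).$$

**Theorem 3 (Rank criterion)** *Let Assumptions 1–3 hold, and let $p_c,q_c$ be product distributions. If $U_i$ is not a linear combination of the other $2N-1$ functions, then $\alpha_i$ is identified from stratum $c$. In an interior model this condition is also necessary. For $N\ge3$ and almost every $f_c$, it holds for all $i$, all prevalences and all rates.*

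Although the stitching equations are nonlinear, this linear condition decides global identification. For $N=1$ it says $f_c(1)\ne f_c(0)$. For $N\geq2$ it fails for a responsive additive anchor, because every $U_j+L_j$ is then a nonzero constant. Theorem 2(a) covers that case with a second stratum.

## 5. Discussion

Cross-feature interference does not by itself force an auditor to settle for bounds. Two oppositely biased agents and one binary anchor can identify any number of misreporting rates, with no parametric model for the anchor.

**Limitations** These results concern population distributions. We prove no finite-sample guarantee, and estimates may be unstable near the exceptional sets. We retain directional misreporting and a stable anchor, and we require reporting errors to be conditionally independent across features. Hidden common causes of the features are allowed, but hidden confounding between the features and the anchor can violate Assumption 3. That case still calls for sensitivity analysis.

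## Appendix A. Proofs for Theoretical Results

We use the following standard facts about semialgebraic sets (see Bochnak et al., 1998). The empty set has dimension $-\infty$.

- Dimension adds over products, and the dimension of a finite union is the maximum over its parts.
- A semialgebraic map has semialgebraic image and cannot increase dimension. An injective one preserves it.
- If the image has dimension at most $r$ and every fiber has dimension at most $s$, the domain has dimension at most $r+s$.
- A set of positive codimension has measure zero.
- The zero set of a nonzero polynomial has codimension at least one. The common zero set of polynomials with greatest common divisor $1$ has codimension at least two.

### A.1. Proof for Lemma 1

We first describe the models that fit the same data. For $\xi=(\theta,\eta)\in\mathbb R^{2N}$ and a function $h$ on the cube, put

$$\overline M_x[h]=\sum_{w\le x}\theta^{x-w}h(w),\qquad\underline M_x[h]=\sum_{w\ge x}\eta^{w-x}h(w).$$

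Let $V(f,p,q)$ be the set of $\xi$ such that, for every $x$,

$$\overline M_x[p]>0,\qquad\underline M_x[q]>0,\qquad\frac{\overline M_x[pf]}{\overline M_x[p]}=\frac{\underline M_x[qf]}{\underline M_x[q]}.\tag{2}$$

Denote the common ratio by $f'(x)$. Note that $0\in V$. Clearing denominators gives the stitching equations

$$E_x(\xi):=\sum_{w\le x\le w'}\theta^{x-w}\eta^{w'-x}\,p(w)q(w')\,\bigl(f(w)-f(w')\bigr)=0.\tag{3}$$

The equation at $x$ involves $\theta_j$ only if $x_j=1$, and $\eta_j$ only if $x_j=0$.

**Lemma 1** *Fix finitely many strata. Relate competing rates $(\alpha',\beta')$ to $\xi$ by*

$$1-\alpha_j=(1-\alpha_j')(1-\theta_j),\qquad1-\beta_j=(1-\beta_j')(1-\eta_j).$$

*(i) If a model with rates $(\alpha',\beta')$ gives the same observed laws in these strata, then $\xi\in V(f_c,p_c,q_c)$ for each of them.*

*(ii) Conversely, suppose $Y$ is binary, $\xi$ lies in all these sets, $\theta\le\alpha$, $\eta\le\beta$, and $0\le f_c'\le1$. Then such a model exists. In an interior model, every sufficiently small common solution of (3) meets these conditions.*

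**Proof** For $t<1$, let $K_t=\begin{pmatrix}1-t&0\\t&1\end{pmatrix}$. This matrix is invertible, its columns sum to one, and $K_sK_t=K_{1-(1-s)(1-t)}$. For a vector subscript, take the tensor product. Then

$$(K_\theta h)(x)=(\mathbf 1-\theta)^{\mathbf 1-x}\,\overline M_x[h].$$

By Assumptions 1 and 3, within a stratum,

$$P_{\overline a}(X=x)=(K_\alpha p)(x),\qquad\mathbb E_{\overline a}[Y1\{X=x\}]=(K_\alpha(pf))(x).$$

Since $K_\alpha=K_{\alpha'}K_\theta$, a competing pair $(p',f')$ reproduces these quantities exactly when $p'=K_\theta p$ and $p'f'=K_\theta(pf)$. The same argument, with $0$ and $1$ exchanged, applies to $\underline a$. Assumptions 2 and 3 for the competing model now give (2).

For (ii), define $p',q',f'$ by these formulas. The hypotheses make $p',q'$ positive probability vectors, make $f'$ a Bernoulli mean, and put the new rates in $[0,1)$. For binary $Y$, the two displayed quantities determine the law of $(X,Y)$. The last assertion follows by continuity at $\xi=0$. ∎

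Thus $\alpha_i$ is identified if every common solution has $\theta_i=0$, and likewise for $\beta_i$ and $\eta_i$. If $\xi=0$, then also $(p',q',f')=(p,q,f)$.

### A.2. Proof for Lemma 2

Let $T$ be a nonempty subset of the $2N$ coordinates of $\xi$, and let $V_T$ consist of the points of $V$ with support exactly $T$. Call feature $j$ *paired* if both $\theta_j$ and $\eta_j$ belong to $T$. Let $J$ be the set of paired features.

**Lemma 2** *Let $f$ be responsive. If $J=\emptyset$, then $V_T=\emptyset$. Otherwise, $\dim V_T\le|J|-1$.*

**Proof** Define a vertex $z$ by setting $z_j=1$ exactly when $\eta_j\in T$ and $\theta_j\notin T$. Let $\xi\in V$ have support contained in $T$. We show that $\eta_J=(\eta_j)_{j\in J}$ determines $\xi$.

At $z$, the left ratio in (2) is $f(z)$, and the right ratio involves only $\eta_J$. Hence

$$\underline M_z\bigl[q\,(f-f(z))\bigr]=0.\tag{4}$$

Suppose $\theta_j\in T$, so that $z_j=0$. At $z+e_j$, the right ratio involves only $\eta_J$. The left ratio is

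$$f(z)+\Delta_jf(z)\,\frac{p(z+e_j)}{p(z+e_j)+\theta_jp(z)},$$

which is injective in $\theta_j$. So $\eta_J$ determines $\theta_j$.

Suppose $\eta_j\in T$ and $j\notin J$, so that $z_j=1$. At $z-e_j$, equation (2) reads $\underline M_{z-e_j}[q(f-f(z-e_j))]=0$. This involves only $\eta_J$ and $\eta_j$. It is affine in $\eta_j$, and by (4) its slope is

$$\underline M_z\bigl[q\,(f-f(z-e_j))\bigr]=\Delta_jf(z)\,\underline M_z[q]\ne0.$$

So $\eta_J$ determines $\eta_j$ as well.

If $J=\emptyset$, there is therefore only one such $\xi$, namely $0$. Otherwise, $\xi\mapsto\eta_J$ maps $V_T$ injectively into the zero set of (4) in $\mathbb R^J$. That polynomial is nonzero, since for $j\in J$ the coefficient of the monomial $\eta_j$ is $q(z+e_j)\Delta_jf(z)$. ∎

### A.3. Proof for Theorem 1

**(a)** Here $E_0=-\eta\,p(0)q(1)\Delta_1f$ and $E_1=-\theta\,p(0)q(1)\Delta_1f$. So $\xi=0$.

**(b)** Write vertices as subscripts $x_1x_2$. For $\xi$ with no zero coordinate, set

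$$s_1=\frac{p_{10}(f_{11}-f_{10})}{p_{00}\theta_1},\quad s_2=\frac{p_{01}(f_{11}-f_{01})}{p_{00}\theta_2},\quad r_1=\frac{q_{01}(f_{01}-f_{00})}{q_{11}\eta_1},\quad r_2=\frac{q_{10}(f_{10}-f_{00})}{q_{11}\eta_2}.$$

Divide $E_x$ by $p_{00}q_{11}\theta^x\eta^{\mathbf 1-x}$. The equations at $00,11,10,01$ say, respectively, that

$$r_1+r_2,\qquad s_1+s_2,\qquad s_1+r_2,\qquad r_1+s_2$$

equal $f_{11}-f_{00}$. They are solved by $r_1=s_1=t$ and $r_2=s_2=f_{11}-f_{00}-t$. The four numerators above are nonzero. So each large $t$ gives a solution $\xi$ with no zero coordinate, and $\xi\to0$ as $t\to\infty$. Lemma 1(ii) gives an observationally equivalent model in which all four rates differ.

**(c)** Let $B_f=\{(p,q):V(f,p,q)\ne\{0\}\}$. This set is semialgebraic, and Lemma 1 gives identification outside it.

Put $n=2^N$. Conditions (2) are unchanged when $p$ or $q$ is multiplied by a positive constant. We may therefore compute the codimension with $p,q$ ranging over $(0,\infty)^n$.

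Fix $\xi\ne0$ with support $T$. By Lemma 2, we need only consider $T$ that has a paired feature $j$. Partition the set $\{(p,q):\xi\in V(f,p,q)\}$ into finitely many semialgebraic pieces $\Sigma_Z$ according to

$$Z=\{x:f'(x)=f(x)\}.$$

The left ratio in (2) shows that $\mathbf 0\in Z$, and the right ratio shows that $\mathbf 1\in Z$. Split the cube into its $n/2$ edges $(x^0,x^1)$ in direction $j$, where $x^1=x^0+e_j$.

*Step 1: constraints on $q$.* Each lower endpoint $x^0\in Z$ gives a linear equation in $q$,

$$\sum_{w\ge x^0}\eta^{w-x^0}\bigl(f(w)-f(x^0)\bigr)q(w)=0.$$

Restrict these equations to the columns of the corresponding upper endpoints. In any ordering that extends $\le$, this square matrix is triangular, with diagonal entries $\eta_j\Delta_jf(x^0)\ne0$. So the equations are independent.

*Step 2: constraints on $p$.* Fix $q$. The right ratio in (2) then determines $f'$, and $p$ satisfies the linear system

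$$\sum_{w\le x}\theta^{x-w}\bigl(f(w)-f'(x)\bigr)p(w)=0\qquad\text{for all }x.$$

When rows and columns are grouped by edges, the matrix is block triangular with diagonal blocks

$$\begin{pmatrix}f(x^0)-f'(x^0)&0\\\theta_j\bigl(f(x^0)-f'(x^1)\bigr)&f(x^1)-f'(x^1)\end{pmatrix}.$$

Its rank is at least the sum of the ranks of these blocks. Every block has a nonzero second row, since $\theta_j\ne0$ and $f(x^0)\ne f(x^1)$. A block has rank two if neither endpoint is in $Z$.

*Step 3: counting edges.* Apply the fiber bound to $(p,q)\mapsto q$. The codimension of $\Sigma_Z$ is at least the number of equations in Step 1 plus the lower bounds on the block ranks in Step 2. Each edge contributes at least two, except that an edge with $x^0\notin Z$ and $x^1\in Z$ may contribute only one. If there are $d_j^+$ such edges, then $\operatorname{codim}\Sigma_Z\ge n-d_j^+$.

Conditions (2) are symmetric under complementing all vertices and exchanging $(p,\theta)$ with $(q,\eta)$. Let $d_j^-$ count the edges with $x^0\in Z$ and $x^1\notin Z$. Since $d_j^++d_j^-\le n/2$, we obtain

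$$\operatorname{codim}\Sigma_Z\ \ge\ n-\min\{d_j^+,d_j^-\}\ \ge\ \tfrac34n.\tag{5}$$

*Step 4: varying $\xi$.* The vectors with support $T$ form a set of dimension $|T|$. By (5), the triples $(\xi,p,q)$ that satisfy (2) and have this support form a set of dimension at most $|T|+2n-\frac34n$. Its projection to $(p,q)$ has codimension at least $\frac34n-|T|$.

For $N\ge4$, this is at least $3\cdot2^{N-2}-2N>0$. For $N=3$, it is at least one unless $|T|=6$.

In that remaining case, all three features are paired, so (5) holds in every direction. The vertices $\mathbf 0$ and $\mathbf 1$ both lie in $Z$ and are joined by a path of three edges. Membership in $Z$ cannot change along all three. So some edge, in some direction $j$, has both or neither of its endpoints in $Z$. For this $j$, we have $d_j^++d_j^-\le3$, and (5) gives $\operatorname{codim}\Sigma_Z\ge7$. The projection therefore has codimension at least $7-6=1$.

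Taking the union over the finitely many $T$ completes the proof. ∎

### A.4. Proof for Theorem 2

Put $t_c=(\lambda_c,\mu_c)$. Substituting (1) into (2), and using $\theta^{x-w}\lambda^{-w}=\lambda^{-x}(\lambda\odot\theta)^{x-w}$ and $\eta^{w-x}\mu^w=\mu^x(\mu\odot\eta)^{w-x}$, gives

$$\xi\in V(f_c,p_c,q_c)\iff t_c\odot\xi\in V(f_c,p_c^0,q_c^0).\tag{6}$$

The set on the right depends on neither the prevalences nor the rates.

**Lemma 3** *Let $W_1,\dots,W_m\subset\mathbb R^k$ be semialgebraic, with codimensions summing to more than $k$. For almost every $(t_1,\dots,t_m)\in(0,\infty)^{km}$, no $\xi\in(\mathbb R\setminus\{0\})^k$ satisfies $t_l\odot\xi\in W_l$ for all $l$.*

**Proof** The exceptional tuples lie in the image of $(\mathbb R\setminus\{0\})^k\times\prod_lW_l$ under $(\xi,w_1,\dots,w_m)\mapsto(w_1/\xi,\dots,w_m/\xi)$, with coordinatewise division. The domain has dimension $k+\sum_l\dim W_l<km$. ∎

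**Part (a).** Fix a nonempty support $T$. By Lemma 2, each set $V_T(f_c,p_c^0,q_c^0)$ is empty or has codimension at least $|T|-|J|+1$ in $\mathbb R^T$. This exceeds $|T|/2$, because $|T|\ge2|J|$. By (6) and Lemma 3, for almost all prevalences the two strata have no common solution with support $T$. There are finitely many $T$, so Lemma 1 proves the claim.

**Part (b).** Fix a support $T$ that contains $\theta_i$ or $\eta_i$. Let $T_1\subset T$ consist of the coordinates of unpaired features. Then

$$|T|=|T_1|+2|J|,\qquad|T_1|+|J|\le N.$$

For one stratum, form the polynomials $E_x$ from $(f_c,p_c^0,q_c^0)$ and set the variables outside $T$ to zero. Distinct pairs $(w,w')$ in (3) give distinct monomials. So if $f_c$ changes along an edge $(x^0,x^1)$ in direction $k$, then

$$\theta_k\in T\implies E_{x^1}\not\equiv0,\qquad\eta_k\in T\implies E_{x^0}\not\equiv0.\tag{7}$$

Since $i$ is relevant, the $E_x$ are not all zero. Let $G_c$ be their greatest common divisor.

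We claim that $G_c$ involves only variables in $T_1$. Let $j$ be paired. We first find, for each $b\in\{0,1\}$, a nonzero $E_x$ with $x_j=b$.

- If $j$ is relevant, apply (7) with $k=j$.
- If $j$ is not relevant, then $j\ne i$ and $f_c$ does not depend on $x_j$. An edge in direction $i$ along which $f_c$ changes can then be chosen with $j$th coordinate $b$. Apply (7) with $k=i$.

Thus $G_c$ divides a nonzero polynomial free of $\theta_j$, and another free of $\eta_j$. This proves the claim.

Now let $\xi$ be a common solution with support $T$, and let $I=\{c:G_c(t_c\odot\xi)=0\}$. There are two cases.

- Suppose $|I|>|T_1|$. Then $T_1\neq\emptyset$, since otherwise every $G_c$ is a nonzero constant and $I$ is empty. Apply Lemma 3 in $\mathbb R^{T_1}$ to the zero sets of $G_c$ for $c\in I$.
- Suppose $|I|\le|T_1|$. For $c\notin I$, all the quotients $E_x/G_c$ vanish at $t_c\odot\xi$, and their common zero set has codimension at least two. The codimensions over the $N+1$ strata therefore sum to at least
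$$|I|+2(N+1-|I|)\ \ge\ 2N+2-|T_1|\ \ge\ |T|+2.$$
Apply Lemma 3 in $\mathbb R^T$.

In either case, $(t_c)_c$ lies in a null set determined by $(T,I)$. Outside the finite union of these sets, every common solution has $\theta_i=\eta_i=0$.

**Optimality.** Let $N\ge2$, and take independent features and any positive rates. With one stratum and a responsive additive anchor in an interior model, the condition of Theorem 3 fails for all prevalences, as noted in Section 4.2. (The proof of Theorem 3 does not use Theorem 2.) So (a) is optimal.

For (b), take $N$ strata, constant $p_c^0,q_c^0$, and a binary anchor with $f_c(x)=\frac14+\frac12\prod_jx_j$. Every feature is relevant. Set $\eta=0$. The equations at $x\ne\mathbf 1$ hold automatically, and (2) reduces to

$$y_{cj}:=1+\lambda_{cj}\theta_j>0,\qquad\prod_jy_{cj}=1\quad(c=1,\dots,N).\tag{8}$$

Any such solution has $f'_c=f_c$.

Let $H=\{y:\prod_jy_j=1,\ y_2,\dots,y_N>1\}$. The vectors $(1-1/y_j)_j$ with $y\in H$ span $\mathbb R^N$. Indeed, suppose that

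$$a_1(1-y_2\cdots y_N)+\sum_{j\ge2}a_j(1-1/y_j)=0\quad\text{on }H.$$

Letting $y_2\to\infty$ gives $a_1=0$, and varying each remaining $y_j$ gives $a_j=0$.

Choose $N$ points $y_c\in H$ for which these vectors are independent. Put $\theta^0=(-1,1,\dots,1)$ and $\lambda_{cj}^0=(y_{cj}-1)/\theta_j^0>0$. Then (8) holds. The Jacobian of $(\sum_j\log(1+\lambda_{cj}\theta_j))_c$ in $\theta$ has entries $(1-1/y_{cj})/\theta_j^0$, so it is nonsingular.

By the implicit function theorem, every $\lambda$ in some open neighborhood of $\lambda^0$ has a solution $\theta$ of (8) with $0<|\theta_j|<2$ for all $j$. Replacing $(\lambda,\theta)$ by $(\lambda/\varepsilon,\varepsilon\theta)$ preserves (8). For $0<\varepsilon<\frac12\min_j\alpha_j$, Lemma 1(ii) applies. Since $\mu$ is unrestricted, there is a nonempty open set of prevalences on which no $\alpha_j$ is identified. ∎

### A.5. Proof for Theorem 3

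A polynomial is *multi-affine* if it has degree at most one in each variable. Such a polynomial is determined by its values on the cube. Let $F$ be the multi-affine extension of $f$.

Let $\phi(b)=(e^b-1)/b$, with $\phi(0)=1$. This function is entire and is positive on $\mathbb R$. The time-one flow of the vector field $\ell_j(z)=a_j+b_jz$ on $\mathbb R$ is

$$\psi_j(z)=z+\phi(b_j)\,\ell_j(z).\tag{9}$$

It has slope $e^{b_j}$, and every increasing affine map has this form. The next lemma is a standard argument for triangular groups.

**Lemma 4** *Let $\psi=(\psi_1,\dots,\psi_N)$ act coordinatewise, and let $D=\sum_j\ell_j(z_j)\partial_j$. Then $F\circ\psi=F$ if and only if $DF=0$.*

**Proof** The operator $D$ preserves the finite-dimensional space of multi-affine polynomials. It generates composition with the flow, so $F\circ\psi=e^DF$. In the monomial basis ordered by degree, $D$ is triangular with real diagonal entries. All eigenvalues of $\phi(D)$ are therefore positive, and $\phi(D)$ is invertible. The claim follows from $e^D-\mathrm{Id}=\phi(D)D$. ∎

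*Solutions are symmetries of $F$.* Write $p(x)\propto\lambda^{-x}$ and $q(x)\propto\mu^x$. The positivity conditions in (2) say that $1+\lambda_j\theta_j>0$ and $1+\mu_j\eta_j>0$ for all $j$. Let $\kappa_j$ and $\rho_j$ be the reciprocals of these two numbers. The weights in each ratio in (2) factor over coordinates, so (2) becomes

$$F(\kappa\odot x)=F\bigl(\mathbf 1-\rho\odot(\mathbf 1-x)\bigr).$$

Both sides are multi-affine, so equality on the cube is equivalent to equality on $\mathbb R^N$. Substituting $z=\mathbf 1-\rho\odot(\mathbf 1-x)$ gives

$$F\circ\psi=F,\qquad\psi_j(z)=\kappa_j\Bigl(1-\frac{1-z}{\rho_j}\Bigr).$$

Each $\psi_j$ is increasing, and $\psi_j(1)=\kappa_j$. By (9), $\theta_i=0$ exactly when $\ell_i(1)=0$. Lemmas 1 and 4 therefore show that $\alpha_i$ is identified if, for all affine functions $\ell_1,\dots,\ell_N$,

$$\sum_j\ell_j(z_j)\,\partial_jF\equiv0\implies\ell_i(1)=0.\tag{10}$$

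*Necessity.* Suppose some $\ell$ violates (10). For small $t\ne0$, let $\psi^t$ be the map (9) formed from $t\ell$. By Lemma 4 it preserves $F$. Set $\kappa_j=\psi_j^t(1)$ and $\rho_j=\kappa_je^{-tb_j}$. This gives a solution $\xi$ of (2) with $\theta_i\ne0$, and $\xi\to0$ as $t\to0$. In an interior model, Lemma 1(ii) shows that $\alpha_i$ is not identified.

*The observable form.* Let $\nu_j=P_{\underline a}(X_j^*=0\mid X_j=0,c)>0$. Given $X$, the true features remain independent. Hence the multi-affine extension of $g$ is

$$G(x)=F\bigl(\mathbf 1-\nu\odot(\mathbf 1-x)\bigr).$$

This change of variables is invertible, affine in each coordinate, and fixes $\mathbf 1$. It carries affine vector fields bijectively to affine vector fields, and rescales $\ell_i(1)$ by a nonzero factor. So (10) holds for $F$ exactly when it holds for $G$.

Write $\ell_j(x_j)=u_jx_j+v_j(1-x_j)$, so that $\ell_i(1)=u_i$. The multi-affine polynomial $\sum_j\ell_j\partial_jG$ equals $\sum_j(u_jU_j+v_jL_j)$ on the cube. Thus (10) says precisely that $U_i$ is not a linear combination of the other functions.

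*Almost every anchor.* Let $N\ge3$ and $F=\sum_{j<k}z_jz_k$. Then

$$DF=\sum_{j<k}(b_j+b_k)z_jz_k+\sum_k\Bigl(\sum_{j\ne k}a_j\Bigr)z_k,$$

which vanishes only if $a=b=0$. Some $2N\times2N$ minor of the linear map $(a,b)\mapsto DF$ is therefore a nonzero polynomial in $f$. Off its zero set, (10) holds for every $i$. Condition (10) involves neither the prevalences nor the rates. ∎
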